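\documentclass[runningheads]{llncs}
\usepackage{times,amsmath,amssymb}

\newcommand{\RP}{\textsc{Random Priority}}
\newcommand{\Pair}{\textsc{Random Pair}}
\newcommand{\TM}{\textsc{Ticket Market}}
\newcommand{\SM}{\textsc{Sampled Market}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\av}[1]{\langle #1\rangle}

\begin{document}

\title{Strategy-proofness and Ex Post Efficiency beyond Random Priority
in Fair Division with Positive Additive Utilities}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Strategy-proofness and Ex Post Efficiency beyond Random Priority}
\institute{}
\maketitle

\begin{abstract}
We study lotteries for dividing indivisible items, without money, among $n$ agents with strictly positive additive utilities. We require strategy-proofness in expectation, and that every realized allocation be Pareto efficient, even against fractional allocations. When items arrive online, these requirements force a loss of a factor $n$ in the Nash welfare of the expected utilities. Random priority suffers the same loss offline. We show that offline the loss can be made logarithmic. For every $\varepsilon\in(0,1)$, we construct a mechanism that meets both requirements exactly, is envy-free ex ante up to a factor $1-\varepsilon$, and approximates a competitive equilibrium from equal incomes, and hence the optimal Nash welfare, within $O(\varepsilon^{-2}\log n)$ for any number of items. We do not claim that it runs in polynomial time. We also give a closed-form mechanism that meets both requirements, is exactly envy-free ex ante, and is strictly better than random priority for every agent unless all utilities are proportional.
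\end{abstract}

\section{Introduction}

A food bank that shares donations among charities cannot charge for them, and cannot check what each charity needs. It would like to use a mechanism that nobody can manipulate, that treats the charities fairly, and that wastes nothing. With additive utilities, these three wishes cannot all be granted ex ante~\cite{cho}. A natural response is to draw lots and to ask for efficiency only \emph{ex post}. This is also what makes a lottery credible: once the draw is made, no exchange of items should benefit some agents at no cost to the others.

Aleksandrov and Walsh~\cite{aw} examined this response for items that arrive online. Their characterizations single out \RP\ as the mechanism that is strategy-proof, envy-free ex ante and Pareto efficient ex post. When all utilities are positive, \RP\ hands every item to one random agent. Each of the $n$ agents then expects $1/n$ of her total value, even if they all want different items. Is this loss caused by the online arrival of the items, or by the axioms themselves? The known offline mechanisms leave this open. In particular, the one that guarantees a constant fraction of the optimal Nash welfare owes its incentives to throwing items away~\cite{cgg}.

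We show that, for strictly positive utilities, strategy-proofness and ex post efficiency do not force this loss. Our main result (Theorem~\ref{thm:main}) is an offline mechanism, \SM, with four properties. It is exactly strategy-proof in expectation. Every allocation that it returns is Pareto efficient, even against fractional allocations. It is envy-free ex ante up to a factor $1-\varepsilon$, for any chosen $\varepsilon\in(0,1)$. Finally, there are item prices, summing to at most $n$, such that each agent expects an $\Omega(\varepsilon^2/\log n)$ fraction of the best bundle that she could buy with one unit of income. The loss in ex ante Nash welfare therefore drops from $n$ to $O(\log n)$ for fixed $\varepsilon$, whatever the number of items and however uneven the utilities. A simpler mechanism, \Pair, satisfies all three axioms exactly and dominates \RP\ (Theorem~\ref{thm:pair}). So the online characterization fails offline for every $n\ge2$.

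The starting point is that a chance of receiving \emph{all} items can serve as money. Everyone values such a ticket equally after normalization, and honoring it is efficient. However, there is only one unit of this money, while ordinary auction payments can total $\Omega(n)$. We therefore design an auction that is almost truthful without payments. Agents get random weights, and the set of admitted agents is drawn with a probability that \emph{decreases} exponentially in its weighted welfare. Scale invariance of the weights makes the payments nearly vanish. The main difficulty is to prove that utilities remain convex in the bids. We do this with a correlation inequality and a cyclic shift of the weights.

\section{Related Work}

Our question comes from the online characterizations in~\cite{aw}. Offline, ex ante efficiency is out of reach. With two agents and linear preferences, strategy-proof and efficient rules are dictatorial~\cite{schummer}, and with any number of agents they cannot treat equals equally~\cite{cho}. The closest positive result is the \textsc{Partial Allocation} mechanism of Cole, Gkatzelis and Goel~\cite{cgg}. It gives each agent $1/e$ of her utility in the competitive equilibrium from equal incomes. This ex ante guarantee is stronger than ours, but the mechanism discards resources and so is not efficient ex post. Mossel and Tamuz~\cite{mt} improve on equal shares truthfully whenever utilities differ, and wagering mechanisms give further responsive rules~\cite{fwvp}. These works do not impose ex post efficiency. Nor do the recent truthful mechanisms with ex post maximin share guarantees~\cite{bfm,mtw}. Truthfulness, fairness and exact efficiency have been combined for dichotomous~\cite{bef} and bi-valued~\cite{bt} utilities, and studied for random instances~\cite{hpz}. For tri-valued utilities, Bu and Tao~\cite{bt} show that truthfulness and efficiency rule out envy-freeness up to any fixed number of items ex post. Our fairness guarantees are all ex ante. For general positive utilities, we know of no earlier strategy-proof and ex post efficient mechanism whose loss in Nash welfare is sublinear in $n$.

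We borrow several ideas. The link between truthfulness, convexity and payments is classical~\cite{groves,rochet}. Huang and Kannan~\cite{hk} attach payments to the exponential mechanism, whose exponent has the opposite sign to ours. Mixing in a strictly truthful mechanism to absorb small errors appears in~\cite{nst}. Part of our convexity proof is a quantitative form of the fact, going back to Choquet~\cite{choquet}, that homogeneous submodular functions are convex.

\section{Additive Fair Division with Positive Utilities}

There is a set $N$ of $n\ge2$ agents and a set $O$ of $m$ items. Agent $i$ has \emph{utility} $u_{ij}>0$ for item $j$ and submits a \emph{bid} $v_{ij}>0$. Our mechanisms first rescale the bids, so we take the vectors $u_i$ and $v_i$ in
$\D=\{v\in\mathbb{R}_{>0}^m:\sum_jv_j=1\}$.
We write $v(A)=\sum_{j\in A}v_j$, $z_+=\max\{z,0\}$, and $S+k$, $S-k$ for adding and removing an agent. A \emph{mechanism} maps bids to a lottery over allocations of all the items. Let $x_i\in[0,1]^m$ list the probabilities with which $i$ receives the items. Under sincere bidding, we put $\overline u_{ik}=u_i\cdot x_k$ and $\overline u_i=\overline u_{ii}$. A \emph{fractional allocation} consists of vectors $y_i\in[0,1]^m$ that sum to the all-ones vector.

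\begin{definition} (SP)
A mechanism is \emph{strategy-proof} if bidding $u_i$ maximizes $u_i\cdot x_i$, for every agent $i$, every $u_i$ and all bids of the others.
\end{definition}

\begin{definition} (EF)
A mechanism is \emph{$\beta$-envy-free ex ante ($\beta$-EFA)} if $\overline u_{ii}\ge\beta\,\overline u_{ik}$ for all $i,k$ in every instance. We write EFA when $\beta=1$.
\end{definition}

\begin{definition} (PE)
An allocation is \emph{efficient} if no fractional allocation is at least as good for all agents and better for one. A mechanism is \emph{Pareto efficient ex post (PEP)} if it returns only allocations that are efficient for the bids.
\end{definition}

This is stronger than ex post efficiency in~\cite{aw}, where only integral allocations are compared. We measure ex ante performance against a market with equal incomes.

\begin{definition} (Competitiveness)
A mechanism is \emph{$\rho$-competitive} if every instance has prices $p\in\mathbb{R}^m_{\ge0}$ with $p(O)\le n$ such that $\rho\,\overline u_i\ge u_i\cdot y$ for all $i\in N$ and all $y\in[0,1]^m$ with $p\cdot y\le1$.
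\end{definition}

A competitive equilibrium from equal incomes has $\rho=1$. The \emph{Nash welfare} of a lottery is $(\prod_i\overline u_i)^{1/n}$.

\begin{proposition}\label{pro:nash}
A $\rho$-competitive mechanism obtains at least $1/(2\rho)$ of the optimal Nash welfare. No lottery multiplies all its expected utilities by more than $2\rho$.
\end{proposition}

\begin{proof}
Take a fractional allocation $(y_i)$. Scaling $y_i$ down until it is affordable gives $u_i\cdot y_i\le\rho\,\overline u_i(1+p\cdot y_i)$. So the ratios $u_i\cdot y_i/\overline u_i$ have arithmetic mean at most $2\rho$. Their geometric mean and their minimum are no larger. \qed
\end{proof}

The next proposition is our baseline. It is a version of Theorems~1 and~7 in~\cite{aw}, and we prove it for our definitions. An \emph{online} mechanism sees unnormalized bids, and allocates item $j$ knowing only the bids for items $1,\dots,j$.

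\begin{proposition}\label{pro:online}
With positive utilities, an online mechanism that is SP and PEP gives each agent the same probability for all items. For $m=n$, its worst-case loss in Nash welfare is at least a factor $n$.
\end{proposition}

\begin{proof}
Fix the bids of all agents but $i$. Her last bid affects only $x_{im}$, so by SP it does not affect $x_{im}$ either. Nor do her earlier bids, or she would misreport them when $u_{im}$ is large. Repeating this backwards, $x_i$ does not depend on her bids. If her ratio $v_{ij}/v_{ij'}$ exceeds that of everyone else, then no efficient allocation gives her $j'$ without $j$. Thus $x_{ij'}\le x_{ij}$ for all $j,j'$. The normalized expected utilities therefore sum to $1$, and the Nash welfare is at most $1/n$. The optimum tends to $1$ as each $u_i$ concentrates on item $i$. \qed
\end{proof}

We will use two elementary lemmas. A \emph{ticket} is a chance to receive all of $O$.

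\begin{lemma}\label{lem:eff}
Let $\emptyset\ne T\subseteq N$, and let $w_i>0$ for $i\in T$. An allocation that gives each item $j$ to an agent maximizing $w_iu_{ij}$ over $i\in T$ is efficient.
\end{lemma}

\begin{proof}
A fractional allocation that is at least as good for everyone also maximizes $\sum_{i\in T}w_i\,u_i\cdot y_i$. So it is better for no member of $T$. As utilities are positive, it gives nothing to the other agents. \qed
\end{proof}

\begin{lemma}\label{lem:ticket}
Suppose that an agent who bids $v$ receives an expected bundle $y(v)$ and, in addition, a ticket of probability $V(v)-v\cdot y(v)$. If
\begin{equation}\label{eq:support}
V(u)\ge V(v)+y(v)\cdot(u-v)\qquad\text{for all }u,v\in\D,
\end{equation}
then sincere bidding is optimal for her and yields utility $V(u)$.
\end{lemma}

\begin{proof}
The right side of \eqref{eq:support} is her expected utility from bidding $v$. \qed
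\end{proof}

\section{Three Cardinal Mechanisms}

Our first mechanism lets two agents trade. Let $f(r)=r-1-\ln r$. This function is convex, and positive except at $r=1$.

\begin{itemize}
\item \Pair: draw an ordered pair of distinct agents uniformly, with bids $v$ and $v'$. Choose $A\subseteq O$ to maximize $r=a/b$, where $a=1+v'(A)$ and $b=1+v(A)$. With probability $\kappa=1/b-1/a$, give $A$ to the second agent and $O\setminus A$ to the first. Give all items to the first agent with probability $\frac12+f(1/r)-\kappa\,v(O\setminus A)$, and to the second with probability $\frac12+f(r)-\kappa\,v'(A)$.
\end{itemize}

Since $1\le b\le a\le2$, we have $0\le\kappa\le\frac12$, and the three probabilities are non-negative. They sum to $1$, because $f(r)+f(1/r)=(a-b)^2/(ab)=\kappa(a-b)$ and $v(O\setminus A)+v'(A)=1+a-b$.

\begin{example}
Let $u_1=(\frac13,\frac23)$ and $u_2=(\frac23,\frac13)$. \Pair\ gives both agents their favorite item with probability $3/20$, and each agent everything with probability $17/40$. Both expect $21/40$, against $1/2$ under \RP. \qed
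\end{example}

The other two mechanisms are built from auctions. Fix a set $C\subset N$ of \emph{bidders} and a \emph{residual agent} $s\notin C$. Given weights $w_i>0$ and fees $c_i\ge0$, define
\[
h(T)=\sum_{j\in O}\max_{i\in T}w_iv_{ij},\qquad
Q(S)=\max_{T\subseteq S}\Big(h(T)-\sum_{i\in T}c_i\Big),
\]
with $h(\emptyset)=0$. The \emph{auction on $S\subseteq C$} picks a maximizer $T$ that contains all members of $S$ with zero fee. It gives each item to a member of $T$ with the highest weighted bid. Ties are broken by a fixed rule, and $s$ gets the items if $T=\emptyset$. Fees are never collected; they only affect the choice of $T$. If $k\in S$ wins the bundle $A$, then
\begin{equation}\label{eq:marginal}
Q(S-k)\le Q(S)\le Q(S-k)+w_kv_k(A).
\end{equation}
Also, $Q(S)$ is a convex function of $v_k$ with subgradient $w_k\one_A$. We set
\[
\theta=(10n)^{-3},\qquad L=8\ln(1/\theta)=24\ln(10n),\qquad\gamma=1/(16n^2).
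\]

In the \emph{main auction}, the weights are independent with density $1/(Lw)$ on $[\theta^7,\theta^{-1}]$. The fees are $c_i=2\theta(\theta^6-w_i)_+$, so
\begin{equation}\label{eq:fees}
h(S)-2n\theta^7\le Q(S)\le h(S).
\end{equation}
We draw $S\subseteq C$ with probability $\nu(S)=e^{-Q(S)}/Z$, where $Z=\sum_{S\subseteq C}e^{-Q(S)}$, and run the auction on $S$.

Each $l\in C$ also has two \emph{side auctions}, both run on $C$. In both, $l$ has weight $1$, and the other bidders have weight $\lambda$ and fee $0$. In the first, $l$ has fee $0$, and $\lambda$ has density proportional to $1/(\lambda+\theta^3)$ on $(0,\theta^{-8})$. In the second, $\lambda=\theta^{-8}$, and the fee $\phi$ of $l$ has density proportional to $1/(\phi+\theta^3)$ on $(0,1)$.

We now define the utility that bidder $k$ is meant to receive. In the main auction, let $Z_0=\sum_{S\subseteq C-k}e^{-Q(S)}$ and $G_k=\ln(2Z_0/Z)$. By \eqref{eq:marginal}, $Z_0\le Z\le2Z_0$, so $0\le G_k\le\ln2$. Let $R_k$ be the sum, over all $2|C|$ side auctions, of the expectation of $(Q(C)-Q(C-k))/w_k$. Each summand lies in $[0,1]$. Put
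\[
U_k=\E\,[G_k/w_k],\qquad V_k=\frac1{4n}+\frac{U_k}4+\gamma R_k,
\]
and note that $0\le\gamma R_k\le1/(8n)$.

\begin{itemize}
\item \TM\ on $(C,s)$: run the main auction with probability $1/4$, and each side auction with probability $\gamma$. Let $y_k$ be the resulting expected bundle of $k\in C$, counting these probabilities. With probability $\tau_k=V_k-v_k\cdot y_k$, give all items to $k$. With the remaining probability, give all items to $s$.

\item \SM\ with parameter $\varepsilon\in(0,1)$: let $\alpha=\varepsilon/13$. With probability $1-\alpha$, give all items to a uniformly random agent. Otherwise, draw $s$ uniformly, put each other agent in $C$ independently with probability $\alpha$, and run \TM\ on $(C,s)$.
\end{itemize}

We must check that the supply of tickets suffices. This is where the density $1/(Lw)$ is first needed.

\begin{lemma}\label{lem:feasible}
We have $0\le\tau_k\le1/(2n)$, and \TM\ is a well-defined lottery.
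\end{lemma}

\begin{proof}
Fix the other weights, and view $G=G_k$ as a function of $w=w_k$. Let $\omega(w)$ be the expected value, under $v_k$, of the bundle of $k$ in the main auction. For almost all $w$, the derivative of $Q(S)$ is the value of her bundle, plus $2\theta$ if $k\in T$ and $w<\theta^6$. Hence $0\le G'-\omega\le2\theta$. At $w=\theta^7$ her fee exceeds $w$, so $G(\theta^7)=0$. Integration by parts gives
\[
\int_{\theta^7}^{1/\theta}G'(w)\frac{dw}{w}
=\theta\,G(1/\theta)+\int_{\theta^7}^{1/\theta}G(w)\frac{dw}{w^2}.
\]
Thus $|U_k-\E\,\omega|\le3\theta$. By \eqref{eq:marginal}, each side auction contributes between $-\gamma$ and $0$ to $\tau_k$. So $\frac1{8n}-\theta\le\tau_k\le\frac1{4n}+\theta$. The total probability used is at most $\frac14+\frac1{8n}+\frac12<1$. \qed
\end{proof}

\section{Strategy-Proofness}

We start with the mechanism in closed form.

\begin{theorem}\label{thm:sppair}
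With positive utilities, \Pair\ is SP, even if the ordered pair is announced in advance.
\end{theorem}

\begin{proof}
Write $r_A=(1+v'(A))/(1+v(A))$. As a function of $v'$,
$f(r)=\max_Af(\max\{1,r_A\})$
is a maximum of differentiable convex functions. The one for the chosen $A$ has gradient $f'(r)\one_A/b=\kappa\one_A$. Likewise, $f(1/r)=\max_Af(\min\{1,1/r_A\})$ is convex in $v$, with subgradient $f'(1/r)\one_A/a=-\kappa\one_A$. On $\D$, this acts as $\kappa\one_{O\setminus A}$. Lemma~\ref{lem:ticket} applies to both agents. \qed
\end{proof}

For \TM, we need $V_k$ to be convex in $v_k$. This is not clear, because $G_k$ is a concave function of the convex quantities $Q(S)$. We show that $U_k$ is almost convex, and that the side auctions make up the difference.

Fix $k\in C$ and the other bids. Let the bid of $k$ move along a segment $v=v(t)=v^0+t\delta$ in $\D$. Put $\overline v_j=\max_{i\in C-k}v_{ij}$, or $0$ if $C=\{k\}$. At a given $t$, let $P=\{j:v_j>\theta^{-8}\overline v_j\}$. In the main auction, $k$ outbids everyone on $P$ for all weights. Define
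\[
\|\delta\|_t^2=\sum_{j\notin P}\frac{\delta_j^2}{v_j+\theta^3\overline v_j}
+\frac{\delta(P)^2}{v(P)+\theta^3}.
\]
The next two lemmas concern second derivatives in $t$, in the sense of distributions. Recall that if a function becomes convex after adding a quadratic, then this derivative is at least the pointwise second derivative, which exists almost everywhere.

\begin{lemma}\label{lem:side}
$R_k''\ge\|\delta\|_t^2/(2L)$.
\end{lemma}

\begin{proof}
All summands of $R_k$ are convex. The two with $l=k$ are
\[
\E\sum_j(v_j-\lambda\overline v_j)_+\quad\text{and}\quad\E\,(\chi-\phi)_+,
\quad\text{where }\chi=\sum_j(v_j-\theta^{-8}\overline v_j)_+.
\]
The densities of $\lambda$ and $\phi$ have normalizing constants at most $2L$. So, for almost all $t$, the first summand has second derivative at least $\sum_{j\notin P}\delta_j^2/(2L(v_j+\theta^3\overline v_j))$. Next, $\chi'=\delta(P)$ and $\chi\le v(P)$, and $0<\chi<1$ unless $\delta(P)=0$. So the second summand has second derivative at least $\delta(P)^2/(2L(v(P)+\theta^3))$. \qed
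\end{proof}

We use the FKG inequality~\cite{fkg}: if a positive probability measure $\mu$ on the subsets of a finite set satisfies $\mu(S\cup S')\mu(S\cap S')\ge\mu(S)\mu(S')$, then any two decreasing functions have non-negative covariance under $\mu$. This covers the uniform measure. It also covers the measure proportional to $e^{-h(S)}$, since $h$ is submodular.

\begin{lemma}\label{lem:main}
$U_k''\ge-20n\theta\,\|\delta\|_t^2/L$.
\end{lemma}

\begin{proof}
Fix the other weights until the end of Step~5, and write $w=w_k$. Let
\[
g(t)=\int_{\theta^7}^{1/\theta}G_k\,\frac{dw}{w^2},\qquad\text{so that }U_k=\E\,g/L.
\]
The map $(Q(S))_S\mapsto-\ln Z$ is increasing, and its second derivative in any direction is minus a variance under $\nu$. Each $Q(S)$ is convex in $t$, with slope at most $w\sum_j|\delta_j|$ in absolute value. So $g$ becomes convex after adding a quadratic, and it suffices to bound $g''(t)$ from below for almost all $t$.

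\smallskip\noindent\emph{Step 1: a formula for $g''$.}
On either side of $w=\theta^6$, each $Q(S)$ is a maximum of finitely many affine functions of the point $(w,wt)$. Consider the lines on which two distinct such functions agree, and the lines $w\in\{\theta^7,\theta^6,\theta^{-1}\}$. A fixed $t$ describes a ray. We discard the finitely many $t$ whose ray runs along one of these lines, or meets two of them at one point with $w>0$.

Let $A=A_S(w)$ be the bundle of $k$ in an optimal solution for $S$, chosen to be constant between crossings and right-continuous in $w$. It is empty if $k\notin S$. Write $\nu_w$ for $\nu$, and $\av{\cdot}_w$ for the expectation over $S\sim\nu_w$. As $\partial_tQ(S)=w\,\delta(A)$, we have
$g'=\int\av{\delta(A)}_w\,dw/w$.

At $w=\theta^6$ the value $\delta(A)$ does not jump, because $Q(S)$ is continuous across that line. At any other crossing where the affine function changes, the slope of $Q(S)$ in $w$ jumps by some $d>0$, and $\delta(A)$ jumps by $\xi=\partial_td$. Call this a \emph{break} of $S$. As $t$ varies, the break moves so that $wd$ is constant, that is, $\partial_t\ln w=-\xi/d$. Between breaks, $\partial_t\av{\delta(A)}_w=-w\Var_w(\delta(A))$. Therefore
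\begin{equation}\label{eq:second}
g''=\sum_{S\ni k}\ \sum_{\text{breaks of }S}\nu_w(S)\frac{\xi^2}{d}
-\int_{\theta^7}^{1/\theta}\Var_w(\delta(A))\,dw .
\end{equation}
Let $I_1$ be the part of \eqref{eq:second} with $w\le\theta^3$, and $I_2$ the rest.

\smallskip\noindent\emph{Step 2: notation.}
From now on $t$ is fixed. Every bundle contains all of $P$ or none of it. So we treat a non-empty $P$ as one item, with $v_P=v(P)$ and $\delta_P=\delta(P)$, for which the others bid $0$. By convention we set $\overline v_P=1$. Then $\sum_j\overline v_j\le n$ and $\|\delta\|_t^2=\sum_j\delta_j^2/(v_j+\theta^3\overline v_j)$. Since \eqref{eq:second} is quadratic in $\delta$, we may assume $\|\delta\|_t=1$. Let $B=\{j:v_j>\theta^3\overline v_j\}$. By the definition of $B$ and Cauchy--Schwarz,
\begin{equation}\label{eq:norms}
\sum_{j\in B}\frac{\delta_j^2}{v_j}\le2,\quad
\sum_j|\delta_j|\le\sqrt2,\quad
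\sum_{j\notin B}v_j\le n\theta^3,\quad
\sum_{j\notin B}|\delta_j|\le\sqrt{2n\theta^3}\le\theta .
\end{equation}
For a bundle $A$, put $\hat v=v(A\cap B)$, $\hat\delta=\delta(A\cap B)$ and
\[
a=\sum_{j\in A\cap B}\frac{\delta_j^2}{v_j},\qquad
b=\frac{\hat\delta^2}{\hat v+2\theta},\qquad
\Lambda=a-b=\min_{\zeta\in\mathbb R}\Big(2\theta\zeta^2
+\sum_{j\in A\cap B}v_j\big(\tfrac{\delta_j}{v_j}-\zeta\big)^2\Big).
\]
The values $a,b,\Lambda$ lie in $[0,2]$, and $\Lambda$ is increasing in $A$.

\smallskip\noindent\emph{Step 3: low weights.}
Take $S\ni k$. Just above $w=\theta^7$, the fee keeps $k$ out of $T$, so her bundle is empty and $Q(S)$ has slope $0$. At $w=\theta^6$ the slope drops by at most $2\theta$, because $Q(S)+2\theta(w-\theta^6)_+$ is convex in $w$. Let $A=A_S(\theta^3)$. Over the breaks with $w\le\theta^3$, we get $\sum\xi=\delta(A)$ and $\sum d\le v(A)+2\theta$. Take $\zeta=\hat\delta/(\hat v+2\theta)$, so that $\zeta^2\le1/\theta$. Since $\xi^2/d\ge2\zeta\xi-\zeta^2d$, \eqref{eq:norms} gives
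\[
\sum\frac{\xi^2}d\ge2\zeta\delta(A)-\zeta^2(v(A)+2\theta)
\ge b-2\theta\sqrt{2n}-n\theta^2\ge b-3n\theta .
\]
For $w\le\theta^3$, we have $\nu_w(S)\ge e^{-\theta^3}\nu_{\theta^3}(S)$ by \eqref{eq:marginal}. The variance in \eqref{eq:second} is at most $2$. Hence
\begin{equation}\label{eq:low}
I_1\ge\av b_{\theta^3}-4n\theta .
\end{equation}

\smallskip\noindent\emph{Step 4: high weights.}
Let $w\ge\theta^3$. Now $k$ has no fee. An agent with a positive fee has weight below $\theta^6$, so $k$ outbids her on all of $B$. Thus, for $S\ni k$, the bundle $A_S(w)\cap B$ equals $B_{S-k}(w)$, where
\[
B_K(w)=\{j\in B:\ wv_j\ge w_iv_{ij}\text{ for all }i\in K\}.
\]
This set is increasing in $w$ and decreasing in $K$.

Moreover, $Q(S)$ is $\sum_{j\in B}\max_{i\in S}w_iv_{ij}$ plus a convex function of $w$. So if a set $F\subseteq B$ is gained at some weight, this is a break with $d\ge v(F)$. The ray meets only one line there. For each $j\in F$, that line has the form $wv_j(t)=w_iv_{ij}$, and so $\delta_j/v_j=\xi/d$. Consequently $\xi^2/d\ge\sum_{j\in F}\delta_j^2/v_j$, which is the jump in $a$. Between crossings, $\partial_w\av a_w=-\Cov_w(a,v(A))$. Summing the jumps and using $\av a_{1/\theta}\ge0$, we obtain
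\begin{equation}\label{eq:cov}
I_2\ge-\av a_{\theta^3}
+\int_{\theta^3}^{1/\theta}\big[\Cov_w(a,v(A))-\Var_w(\delta(A))\big]\,dw .
\end{equation}

Let $q=q(w)$ be the probability that $k\in S$, and let a superscript $k$ denote conditioning on this event. The integrand in \eqref{eq:cov} equals $qD_1+q(1-q)D_2$, where
\[
D_1=\Cov^k(a,v(A))-\Var^k(\delta(A)),\qquad
D_2=\av a^k\av{v(A)}^k-\big(\av{\delta(A)}^k\big)^2.
\]
In $D_1$, replace $v(A)$ and $\delta(A)$ by $\hat v$ and $\hat\delta$. By \eqref{eq:norms}, this changes $D_1$ by at most $2n\theta^3+3\theta$. Next, replace the conditional law by the law $\mu\propto e^{-h(S)}$ on the sets $S\ni k$. By \eqref{eq:fees}, the two laws are at $\ell_1$-distance at most $4n\theta^7$, so the change is at most $48n\theta^7$. What remains is
\[
\frac12\sum_{j,j'\in B}\Cov_\mu(\one_{j\in A},\one_{j'\in A})\,v_jv_{j'}
\Big(\frac{\delta_j}{v_j}-\frac{\delta_{j'}}{v_{j'}}\Big)^2,
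\]
which is non-negative by FKG. Hence $D_1\ge-4\theta$. By \eqref{eq:norms} and Cauchy--Schwarz,
\[
\big(\av{\delta(A)}^k\big)^2\le\av b^k\av{\hat v+2\theta}^k+3\theta
\le\av b^k\av{v(A)}^k+7\theta .
\]
Hence $D_2\ge\av\Lambda^k\av{v(A)}^k-7\theta$.

Differentiation gives $-q'(w)=q(1-q)\av{v(A)}^k\ge0$. Also $q\le\min\{\frac12,2^ne^{-w}\}$, because $Z\ge1$ and $Q(S)\ge w$ for $S\ni k$. Thus $\int q\,dw\le n$. Combining these bounds with \eqref{eq:low} and \eqref{eq:cov},
\begin{equation}\label{eq:balance}
g''\ge-\av\Lambda_{\theta^3}
+\int_{\theta^3}^{1/\theta}(-q'(w))\,\av\Lambda^k_w\,dw-15n\theta .
\end{equation}

\smallskip\noindent\emph{Step 5: shifting the weights.}
Let $J=\{i\in C-k:w_i\le\theta\}$. With $K$ a uniformly random subset of $C-k$, define
\[
X=\E_K\,\Lambda\big(B_{K\cap J}(\theta^3)\big),\qquad
Y=\E_K\,\Lambda\big(B_K(\theta)\big).
\]
The members of $J$ together change $Q$ by at most $n\theta$. So, given $k\in S$, each value of $S\cap J$ has probability at most $e^{n\theta}2^{-|J|}$. As $B_{S-k}\subseteq B_{S\cap J}$ and $q\le\frac12$,
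\[
\av\Lambda_{\theta^3}\le\tfrac12e^{n\theta}X\le X/2+2n\theta .
\]
Both $e^{-Q(K+k)}$ and $\Lambda(B_K(w))$ are decreasing in $K$. By FKG for the uniform measure, $\av\Lambda_w^k\ge Y$ for all $w\ge\theta$. Further, $q(\theta)\ge1/(1+e^\theta)\ge\frac12-\frac\theta4$ and $q(1/\theta)\le\frac\theta2$. So the integral in \eqref{eq:balance} is at least $Y/2-2\theta$, and
\begin{equation}\label{eq:XY}
g''\ge(Y-X)/2-20n\theta .
\end{equation}

Finally, we average over the other weights. The set $B$ and the function $\Lambda$ do not depend on them. Put $\tilde w_i=\theta^{-2}w_i$ if $i\in J$, and $\tilde w_i=\theta^6w_i$ otherwise. This shifts $\ln w_i$ cyclically in its range, so it preserves the law of the weights. For $i\in J$, the conditions $\theta v_j\ge\tilde w_iv_{ij}$ and $\theta^3v_j\ge w_iv_{ij}$ are the same. For $i\notin J$, we have $\tilde w_i\le\theta^5$, so $\theta v_j\ge\tilde w_iv_{ij}$ holds for every $j\in B$. Hence $Y$ at the weights $\tilde w$ equals $X$ at the original weights, and $\E X=\E Y$. Undo the normalization in \eqref{eq:XY}, integrate against a non-negative test function of $t$, and take expectations. The right side is locally bounded, so Fubini's theorem applies and gives the lemma. \qed
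\end{proof}

\begin{theorem}\label{thm:sp}
With positive utilities, \TM\ and \SM\ are SP. A sincere bidder $k$ in \TM\ has expected utility $V_k$.
\end{theorem}

\begin{proof}
By Lemmas~\ref{lem:side} and~\ref{lem:main}, along any segment,
\[
V_k''\ge\Big(\frac\gamma2-5n\theta\Big)\frac{\|\delta\|_t^2}L
=\Big(\frac1{32}-\frac1{200}\Big)\frac{\|\delta\|_t^2}{n^2L}\ge0.
\]
So $V_k$ is convex on $\D$. In each auction, $w_k\one_A$ is a subgradient of $Q(S)$. The map $(Q(S))_S\mapsto-\ln Z$ is increasing, with gradient $\nu$ and bounded second derivatives. Therefore
\[
V_k(u)\ge V_k(v)+y_k(v)\cdot(u-v)-O(\|u-v\|_1^2).
\]
Apply this with $v+\eta(u-v)$ in place of $u$, use convexity, and let $\eta\to0$. This gives \eqref{eq:support}, so Lemma~\ref{lem:ticket} applies. The bids of agents outside $C$ are ignored. \SM\ chooses its branch, $s$ and $C$ without looking at the bids. \qed
\end{proof}

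\section{Envy-Freeness}

Strategy-proofness bounds envy, since an agent in someone else's role could always copy that agent's bid. For \Pair, this observation is enough.

\begin{theorem}\label{thm:efpair}
With positive utilities, \Pair\ is EFA.
\end{theorem}

\begin{proof}
Fix $k\ne i$. If the pair consists of $k$ and $i$, then $k$ expects at least $\frac12$, so she values the share of $i$ at no more than $\frac12$. If $i$ is paired with a third agent $l$, compare this with the equally likely draw in which $k$ replaces $i$. By Theorem~\ref{thm:sppair}, $k$ likes her share in that draw at least as much as the share of $i$. Summing over the draws gives the result. \qed
\end{proof}

In \TM, we must also control the effect of one more bidder. Fix $k$. Let $\nu_0(S)=e^{-Q(S)}/Z_0$ for $S\subseteq C-k$, and put
\[
M_S=Q(S+k)-Q(S),\qquad\Gamma=\E_{S\sim\nu_0}\big[1-e^{-M_S}\big].
\]
The law $\nu_0$ does not depend on $w_k$. Since $Z=Z_0(2-\Gamma)$, we have
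\begin{equation}\label{eq:gamma}
\Gamma/2\le G_k=-\ln(1-\Gamma/2)\le\Gamma .
\end{equation}
Write $V(u;K)$ for the value of $V_k$ when $k$ bids $u$ and the other bidders form the set $K$. It depends on these bidders only through their bids.

\begin{lemma}\label{lem:extra}
$V(u;K+l)\le12\,V(u;K)$.
\end{lemma}

\begin{proof}
Let $H=\E[\one_{w_k\ge\theta^6}\,\Gamma/w_k]$. Without the fee of $k$, the quantity $M_S$ would be convex in $w_k$ and zero at $0$. So, for $w<\theta^6$ and $w'=w/\theta\in[\theta^6,\theta^5)$, we have $M_S(w)/w\le M_S(w')/w'$. As $M_S(w')\le1$, this gives $\Gamma(w)/w\le2\Gamma(w')/w'$. The map $w\mapsto w'$ preserves $dw/w$. With \eqref{eq:gamma}, we get $H/2\le U_k\le3H$.

Now add $l$, and mark the new quantities with a tilde. For $S\subseteq K$, monotonicity of $Q$ gives $\tilde\nu_0(S)+\tilde\nu_0(S+l)\le2\nu_0(S)$. Submodularity of $h$ and \eqref{eq:fees} give $M_{S+l}\le M_S+4n\theta^7$. Hence $\tilde\Gamma\le2\Gamma+4n\theta^7$ and $\tilde H\le2H+4n\theta$. It follows that $\tilde U_k\le12U_k+12n\theta$, and
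\[
\tilde V_k\le\frac3{8n}+3U_k+3n\theta\le12\Big(\frac1{4n}+\frac{U_k}4\Big)\le12V_k.
\]
\qed
\end{proof}

\begin{theorem}\label{thm:ef}
With positive utilities, \SM\ is $(1-\varepsilon)$-EFA.
\end{theorem}

\begin{proof}
Fix $k\ne i$. Over the draw of $(C,s)$, let
\[
W=\E\big[\one_{k\in C}\,V(u_k;C\setminus\{i,k\})\big]
=\E\big[\one_{i\in C}\,V(u_k;C\setminus\{i,k\})\big].
\]
The two expressions agree because the draw is symmetric. Given $s$ and the status of all other agents, any one agent is a bidder with probability at most $\alpha$. Counting only markets that contain $k$ but not $i$, we get $\overline u_{kk}\ge(1-\alpha)(1/n+\alpha W)$.

Agent $i$ is the dictator or the residual agent with total probability $1/n$. When $i\in C$, Theorem~\ref{thm:sp} shows that $k$ values the share of $i$ at no more than $V(u_k;C-i)$. By Lemma~\ref{lem:extra}, $\overline u_{ki}\le1/n+\alpha(1+12\alpha)W$. Finally, $(1-\alpha)/(1+12\alpha)\ge1-13\alpha=1-\varepsilon$. \qed
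\end{proof}

\section{Pareto Efficiency}

We first show that \RP\ loses its special position offline.

\begin{theorem}\label{thm:pair}
With positive utilities and any $n\ge2$, \Pair\ is SP, EFA and PEP. It gives every agent at least her expected utility under \RP, and strictly more unless all normalized utilities are identical.
\end{theorem}

\begin{proof}
Theorems~\ref{thm:sppair} and~\ref{thm:efpair} give SP and EFA. We have $1+v'(A')\le r(1+v(A'))$ for all $A'$, with equality at $A$. So $A$ maximizes $v'(A)-r\,v(A)$, and the split is efficient by Lemma~\ref{lem:eff} with weights $r$ and $1$. Giving everything to one agent is efficient too. An agent is drawn with probability $2/n$, and then expects $\frac12+f(r)$ or $\frac12+f(1/r)$. This exceeds $\frac12$ whenever her partner has different utilities. Unless all utilities are identical, every agent has such a partner. \qed
\end{proof}

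\Pair\ serves only two agents at a time, so its loss is still linear in $n$. For \TM, prices come from the weighted bids of the admitted agents.

\begin{lemma}\label{lem:prices}
In \TM\ with sincere bids, there are prices $p^C\ge0$ with $p^C(O)\le|C|$ such that, for all $k\in C$ and $y\in[0,1]^m$,
\[
V_k\ge\frac{u_k\cdot y}{32L\,(1+4\,p^C\cdot y)}.
\]
\end{lemma}

\begin{proof}
Let $\pi_j(S)=\max_{i\in S}w_iu_{ij}$, with $\pi(\emptyset)=0$. Let $p^C=\E\,\pi(S)$, over the weights and $S\sim\nu$. The $\nu$-expectation of $Q(S)$ is the entropy of $\nu$ minus $\ln Z$. As $Z\ge1$, it is at most $|C|\ln2$. Each fee is at most $2\theta^7$, so $p^C(O)=\E\,h(S)\le|C|$.

Fix $k$ and $y\ne0$. We have $\nu_0(S)\le2\nu(S)$. By Markov's inequality, $\pi(S)\cdot y\le4\,p^C\cdot y$ with probability at least $\frac12$, over the other weights and $S\sim\nu_0$. Let $w^*=(1+4\,p^C\cdot y)/(u_k\cdot y)\ge1$. If $w_k\ge w^*$, then $k$ has no fee. Adding her to the optimal set for $S$ shows that, on the event above,
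\[
M_S\ge\sum_j\big(w_ku_{kj}-\pi_j(S)\big)_+\ge w_k\,u_k\cdot y-\pi(S)\cdot y\ge1 .
\]
By \eqref{eq:gamma}, the mean of $G_k$ given such a $w_k$ is at least $(1-1/e)/4\ge1/8$. Integrating over $w_k$ gives $U_k\ge(1/w^*-\theta)/(8L)$, which holds trivially if $w^*>1/\theta$. Hence $V_k\ge\frac1{4n}+\frac{U_k}4\ge1/(32Lw^*)$. \qed
\end{proof}

We can now prove our main result.

\begin{theorem}\label{thm:main}
For all $n\ge2$, $m\ge1$ and $\varepsilon\in(0,1)$, and for positive additive utilities, \SM\ is SP, PEP, $(1-\varepsilon)$-EFA and $\rho$-competitive, where
\[
\rho=320\,L\,(13/\varepsilon)^2=O(\varepsilon^{-2}\log n).
\]
In particular, its expected utilities achieve at least $1/(2\rho)$ of the optimal Nash welfare.
\end{theorem}

\begin{proof}
Theorems~\ref{thm:sp} and~\ref{thm:ef} give SP and $(1-\varepsilon)$-EFA. Every outcome either comes from an auction with $T\ne\emptyset$ or gives all items to one agent. By Lemma~\ref{lem:eff}, the mechanism is PEP.

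Given that a market is run, each agent is a bidder with probability $\sigma=\alpha(n-1)/n\ge\alpha/2$. Put $p=\E[p^C]/\sigma$. Then $p(O)\le\E|C|/\sigma=n$, and $\E[p^C\mid k\in C]\le p$ for every $k$. By Lemma~\ref{lem:prices} and Jensen's inequality, whenever $p\cdot y\le1$,
\[
\overline u_k\ge\alpha\sigma\,\frac{u_k\cdot y}{32L\,(1+4\,p\cdot y)}
\ge\frac{\alpha^2}{320L}\;u_k\cdot y .
\]
The last claim follows from Proposition~\ref{pro:nash}. \qed
\end{proof}

Together, Proposition~\ref{pro:online} and Theorem~\ref{thm:main} separate the two settings exponentially. Under SP and PEP, with positive utilities, the loss in Nash welfare is at least $n$ online and $O(\log n)$ offline.

\section{Conclusions}

With positive additive utilities, exact strategy-proofness and exact ex post efficiency are compatible with a logarithmic approximation of the market outcome. Table~\ref{tab:results} compares our mechanisms with the two earlier benchmarks.

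\begin{table}[h]
\centering
\caption{Results for positive additive utilities. The last column is the worst-case factor lost in ex ante Nash welfare.}
\label{tab:results}
\begin{tabular}{|l|c|c|c|c|}
\hline
mechanism & \ SP\ & \ EFA\ & \ PEP\ & loss\\ \hline
\RP & $\checkmark$ & $\checkmark$ & $\checkmark$ & $n$\\
\textsc{Partial Allocation}~\cite{cgg} & $\checkmark$ & $\checkmark$ & $\times$ & at most $e$\\ \hline
\Pair & $\checkmark$ & $\checkmark$ & $\checkmark$ & $\Theta(n)$\\
\SM & $\checkmark$ & $1-\varepsilon$ & $\checkmark$ & $O(\varepsilon^{-2}\log n)$\\ \hline
\end{tabular}
\end{table}

Our main theorem is an existence result. Its constants are large, so it improves on the factor $n$ only for large $n$, and we have no polynomial-time implementation. Three further questions remain open. We do not know if the logarithm is necessary. We do not know if exact envy-freeness allows a sublinear loss. Lastly, our proof of ex post efficiency uses positive utilities, and zero utilities appear to need a new idea.

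\end{document}
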